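\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage[capitalise]{cleveref}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Sharp Noise Floor for Cross-Correlation Periodograms under Finite-Variance White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the cross-correlation periodogram of $M\ge3$ windows of length $L$, at frequencies other than zero and Nyquist. Magsino proved that its expected magnitude on white Gaussian noise of variance $\sigma^2$ is at most $\sigma^2/\sqrt{2M}$. We remove the Gaussian assumption and find the optimal constant. If $L\ge128$ is a power of two, the expected magnitude is less than $\sigma^2/\sqrt{\pi M}$ for every i.i.d.\ noise of variance $\sigma^2$ and every $M\ge3$. No symmetry, density or higher moment is needed. For arbitrary window lengths we prove the same inequality for all sufficiently large $M$, with explicit thresholds under a positivity condition, and a slightly weaker inequality for all $M\ge3$. For each noise distribution, the constant $1/\sqrt\pi$ is attained in the limit. As a consequence, the bias caused by taking absolute values decays uniformly over all window aligned periodic signals.
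\end{abstract}
\maketitle

\section{Introduction}
Bartlett's method \cite{Bartlett} averages the squared Fourier coefficients of successive windows, so white noise adds its variance to the estimate however many windows are used. Nelson \cite{Nelson} instead correlated the coefficients of adjacent windows. Magsino \cite{Magsino} analyzed the real part of this statistic, the cross-correlation periodogram (CCP). His main theorem states that on white Gaussian noise the CCP $P_n$ has mean zero, variance $\sigma^4/(2M)$, and noise floor $\E|P_n|\le\sigma^2/\sqrt{2M}$. He left open both a tighter bound and an extension to non-Gaussian noise.

For Gaussian noise much more is known. The CCP is then a Gaussian quadratic form of the kind studied by Anderson \cite{Anderson}, and exact laws for cross spectra of two series appear in \cite{HB,Nathan}. The closest result to ours is the recent theorem of Galatan \cite{Galatan}: every nonzero element $F$ of a homogeneous Wiener chaos of order at least two satisfies $\E|F|<\sqrt{2/\pi}\,\|F\|_2$. This already gives $\E|P_n|<\sigma^2/\sqrt{\pi M}$ for Gaussian noise. Its proof relies on Gaussian integration by parts.

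Without the Gaussian assumption, such a comparison fails even for linear statistics. A sum of an odd number of random signs has expected magnitude above the Gaussian value; see \cite{Yu} for the size of the discrepancy. Limit theorems do not settle the question either. The inequality concerns the sign of a lower-order term, and the usual Edgeworth expansions \cite{FL,HP} require higher moments and are not uniform over distributions.

Our main contribution, \cref{main}, is that the CCP nevertheless obeys the Gaussian bound for general i.i.d.\ noise of finite variance. Under a positivity condition, which is automatic when $L$ is a power of two, the bound holds for all but finitely many pairs $(L,M)$, and the excluded pairs do not depend on the distribution. Without the condition it holds once $M$ exceeds a threshold that may depend on the distribution and on the frequency bin.

The proofs use several classical tools. We express absolute moments through characteristic functions, as in Haagerup's work on the Khinchin inequality \cite{Haagerup}. We write the characteristic function of the CCP through an integral operator, as in the Nagaev--Guivarc'h method \cite{HP}. We also use the Perron--Frobenius argument, P\'olya's criterion \cite{Feller} and majorization \cite{MOA}. The key step is a lower bound on the top eigenvalue of the operator that does not depend on the noise distribution.

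\Cref{setup} fixes notation. \Cref{analysis} states and proves the main theorem and applies it to periodic signals. \Cref{numbers} compares the bound with published simulations, and \cref{discussion} lists what remains open.

\section{Setup and Preliminaries}\label{setup}
\subsection{Model and Notation}
We observe $y(t)=x(t)+n(t)$ for $0\le t<LM$. The signal $x$ is $L$-periodic, and the $n(t)$ are i.i.d.\ real random variables with variance $\sigma^2\in(0,\infty)$. Fix a frequency $f\in\{1,\dots,L-1\}$ with $f\ne L/2$, and put
\[
N_m=\frac1{\sqrt L}\sum_{t=0}^{L-1}n(mL+t)e^{-2\pi ift/L}.
\]
Define $X$ and $Y_m=X+N_m$ in the same way from $x$ and $y$. The \emph{order} of the frequency is $q=L/\gcd(L,f)\ge3$. The mean of the noise does not affect $N_m$, so we take it to be zero. Let $\chi$ be the characteristic function of $n(0)/\sigma$. Our positivity condition is
\begin{equation}\tag{P}\label{P}
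q\text{ is even,}\qquad\text{or}\qquad \chi(u)\ge0\text{ for all real }u.
\end{equation}
If $L$ is a power of two, \eqref{P} holds at every frequency under consideration, for every noise distribution.

\subsection{Cross-Correlation Periodogram}
With window indices taken modulo $M$, the estimator of \cite{Magsino} is
\[
P_y=\frac1M\sum_{m=0}^{M-1}\Re(Y_mY_{m+1}^*).
\]
We write $P_n$ for its value on pure noise. Identify $\mathbb C$ with $\mathbb R^2$, and set
\[
e_t=e^{-2\pi ift/L},\qquad Z_m=\frac{\sqrt2}{\sigma}N_m,\qquad S=\sum_{m=0}^{M-1}\ip{Z_m}{Z_{m+1}},
\]
so that $P_n=\sigma^2S/(2M)$. Since $q\ge3$, we have $\sum_te_t=0$ and $\sum_t\ip v{e_t}^2=L|v|^2/2$. The $Z_m$ are therefore i.i.d.\ with mean zero and identity covariance. Let $\mu$ be their law, and let $Z,Z',Z''$ be independent with law $\mu$. The characteristic function of $\mu$ is
\[
\varphi(v)=\prod_{t=0}^{L-1}\chi\bigl(\sqrt{2/L}\,\ip v{e_t}\bigr).
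\]
If $q$ is even, the $e_t$ split into opposite pairs. Hence \eqref{P} implies that $\varphi\ge0$, and in particular that $\mu$ is symmetric.

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^2$ and $\Phi_M(u)=\E e^{iuS}$. We repeatedly use the identity
\begin{equation}\label{abs}
\E|W|=\frac2\pi\int_0^\infty\bigl(1-\Re\E e^{iuW}\bigr)\frac{du}{u^2}.
\end{equation}
Let $K_u$ be the operator on $L^2(\mu)$ with kernel $e^{iu\ip zw}$. Its Hilbert--Schmidt norm is $1$. By Lidskii's theorem and Weyl's inequality \cite{Simon}, its eigenvalues, counted with algebraic multiplicity, satisfy
\begin{equation}\label{trace}
\Phi_M(u)=\operatorname{tr}K_u^M=\sum_j\lambda_j^M,\qquad\sum_j|\lambda_j|^2\le1.
\end{equation}

\section{Statistical Analysis of the Estimator}\label{analysis}
\subsection{Analysis of the Estimator on White Noise}
\begin{thm}\label{main}
Let $n(t)$ be i.i.d.\ with variance $\sigma^2\in(0,\infty)$, let $f\ne0,L/2$, and let $M\ge3$.
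\begin{itemize}
\item[a.] $\E P_n=0$ and $\operatorname{Var}(P_n)=\sigma^4/(2M)$.
\item[b.] Assume \eqref{P}. Then
\begin{equation}\label{sharp}
\E|P_n|<\frac{\sigma^2}{\sqrt{\pi M}}
\end{equation}
in each of the following cases: (i) $L\ge128$; (ii) $L\ge8$ and $M\ge8$; (iii) $L\ge4$ and $M\ge16$; (iv) the noise is infinitely divisible.
\item[c.] Put $\alpha=1$ for even $q$ and $\alpha=\sec^2(\pi/(2q))$ for odd $q$. Whether or not \eqref{P} holds,
\[
\E|P_n|\le\frac{\sigma^2}{\sqrt{\pi M}}\left(\frac{\alpha}{1-4/(3L)}+\frac3{5M}\right)^{1/2}.
\]
\item[d.] Whether or not \eqref{P} holds, \eqref{sharp} is true for all $M\ge M_0$, where $M_0$ depends on $L$, $f$ and the noise distribution. Moreover, $\sqrt{\pi M}\,\E|P_n|\to\sigma^2$ as $M\to\infty$.
\end{itemize}
\end{thm}

Part (d) shows that the constant in \eqref{sharp} cannot be lowered for any noise distribution. Case (iv) of part (b) covers Gaussian, Laplace and finite-variance Student noise for all $L$, $f$ and $M\ge3$, so it contains the whole setting of \cite{Magsino}. When $L\ge128$, the quantity in parentheses in part (c) is less than $1.55<\pi/2$. For such windows, part (c) improves on $\sigma^2/\sqrt{2M}$ for every distribution and every frequency under consideration.

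In terms of $S$, inequality \eqref{sharp} reads $\E|S|<2\sqrt{M/\pi}$. We prepare its proof with six lemmas. The first three give explicit estimates for general $M$, the next two treat small $M$, and the last is used for part (d). For $0<\vartheta\le1$, let
\[
h_\vartheta(x)=1-\frac{1-e^{-\vartheta x/2}}{\vartheta}.
\]

\begin{lemma}\label{product}
Let $b_1,\dots,b_k$ be real, with $\sum b_j^2=x$ and $\max b_j^2\le rx$ for some $r\le1$. Then $\prod_j|\chi(b_j)|\ge h_{\vartheta}(x)$ with $\vartheta=1-2r/3$. For infinitely divisible noise this holds with $\vartheta=1$.
\end{lemma}
\begin{proof}
The function $s\mapsto\cos\min(\sqrt s,\pi)$ is convex and lies below $\cos\sqrt s$. Jensen's inequality therefore gives $|\chi(b)|\ge\cos b$ for $|b|\le\pi/2$.

Assume $x>0$, put $g(s)=\prod_j\cos(b_j\sqrt s)$, and let $s_0$ be the first zero of $g$. For $|v|\le\pi/2$ we have $\cos v\le e^{-v^2/2}$ and $(\sin v)/v\le e^{-v^2/6}$. Hence, for $0<s<s_0$,
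\[
-g'(s)=\sum_{j:\,b_j\neq0}\frac{b_j^2}2\,\frac{\sin(b_j\sqrt s)}{b_j\sqrt s}\prod_{l\ne j}\cos(b_l\sqrt s)
\le\sum_j\frac{b_j^2}2e^{-sx/2+sb_j^2/3}\le\frac x2e^{-\vartheta sx/2}.
\]
Integrating gives $g(\min(1,s_0))\ge h_\vartheta(x)$. If $s_0\ge1$, then $\prod|\chi(b_j)|\ge g(1)$ and we are done. If $s_0<1$, then $h_\vartheta(x)\le0$ and the claim is trivial.

For infinitely divisible noise, the L\'evy--Khinchin formula and $1-\cos v\le v^2/2$ give $|\chi(b)|\ge e^{-b^2/2}$.
\end{proof}

From now on, put $\theta=1-4/(3L)$ and $\theta'=1-2/(3L)$. In case (iv) of part (b), put $\theta=\theta'=1$ instead. Applying \cref{product} with $r=2/L$ and $r=1/L$ shows that, under \eqref{P},
\begin{equation}\label{phi}
\prod_j\varphi(v_j)\ge h_\theta\Bigl(\sum_j|v_j|^2\Bigr),\qquad \varphi(v)^2\ge h_{\theta'}(2|v|^2).
\end{equation}

\begin{lemma}\label{top}
Assume \eqref{P}. Every eigenvalue of $K_u$ is real or purely imaginary, and $\lambda=\|K_u\|$ is an eigenvalue. For $0<c\le2\theta\theta'$,
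\[
1-\lambda^2\le\frac{2u^2}{1+cu^2}.
\]
\end{lemma}
\begin{proof}
Write $K_u=A+iB$, where $A$ and $B$ are self-adjoint with kernels $\cos(u\ip zw)$ and $\sin(u\ip zw)$. Since $\mu$ is symmetric, $K_u$ acts as $A$ on even functions and as $iB$ on odd functions, and preserves both classes. So $K_u$ is normal, with real or purely imaginary eigenvalues.

The operator $K_u^*K_u$ has the nonnegative kernel $\varphi(u(w-z))$. Replacing a maximizer of its quadratic form by its modulus gives a nonnegative eigenfunction for the eigenvalue $\lambda^2$. The constant function $1$ is not orthogonal to it. Let $w_\pm$ be the squared norms of the projections of $1$ onto $\ker(K_u\mp\lambda)$. Since $1$ is even, $w_++w_->0$.

For independent $Z_0,\dots,Z_j$ with law $\mu$,
\[
\ip{K_u^j1}{1}=\E\exp\Bigl(iu\sum_{m<j}\ip{Z_m}{Z_{m+1}}\Bigr)\ge0,
\]
because integrating out the vectors of odd index leaves a product of values of $\varphi$. Divide by $\lambda^j$ and let $j\to\infty$ through odd values. This gives $w_+\ge w_-$. Hence $w_+>0$, and $\lambda$ is an eigenvalue.

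Finally, $\lambda^2\ge\|K_u1\|^2=\E\varphi(u(Z-Z'))$. Using the two inequalities in \eqref{phi} in turn,
\begin{align*}
1-\lambda^2&\le\frac1\theta\E\bigl(1-e^{-\theta u^2|Z-Z'|^2/2}\bigr)
=\frac1\theta\E\bigl(1-\varphi(\sqrt\theta\,uG)^2\bigr)\\
&\le\frac1{\theta\theta'}\E\bigl(1-e^{-\theta\theta'u^2|G|^2}\bigr)
=\frac{2u^2}{1+2\theta\theta'u^2}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{master}
Assume \eqref{P}, and let $M\ge3$ and $0<c\le2\theta\theta'$. Then
\begin{equation}\label{rho}
\frac{\E|S|}{2\sqrt{M/\pi}}\le e^{1/(4M)}\Bigl(1-\frac c{4(M+1)}\Bigr)+\kappa\,\frac{2^{-M/2}}{\sqrt{\pi M}},
\end{equation}
where
\[
\kappa=\begin{cases}0,&M\equiv0\pmod4,\\[2pt]
\dfrac{(8+c)M}{2(M^2-1)},&M\equiv2\pmod4,\\[8pt]
\dfrac{(8+c)M}{2(M^2-1)}+\dfrac{8-c}{e(M-2)},&M\text{ odd}.\end{cases}
\]
\end{lemma}
\begin{proof}
Put $\ell=M/2$ and $s=1-\lambda^2$. The squared moduli of the other eigenvalues sum to at most $s$, so \eqref{trace} gives
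\[
\Re\Phi_M\ge(1-s)^\ell-s^\ell.
\]
If $4\mid M$, all the $\lambda_j^M$ are nonnegative and the term $s^\ell$ may be dropped.

For $s\ge1/2$ we use a different bound, $\Re\Phi_M\ge-\eta$. If $M$ is even, integrating out alternate windows shows that $\Phi_M\ge0$, so we take $\eta=0$. If $M$ is odd, then $|\lambda_j|\le\lambda$ gives, with $p=\lambda^2\le1/2$,
\[
\Re\Phi_M\ge p^\ell-p^{\ell-1}(1-p)=-p^{\ell-1}(1-2p)\ge-\eta,\qquad\eta=\frac{2^{1-\ell}}{e(\ell-1)}.
\]

Thus $1-\Re\Phi_M\le F(s)$ for a nondecreasing function $F$. If $4\mid M$, take $F(s)=1-(1-s)_+^\ell$. Otherwise take $F(s)=1-(1-s)^\ell+s^\ell$ for $s<1/2$, and $F(s)=1+\eta$ for $s\ge1/2$. By \eqref{abs}, \cref{top} and Tonelli's theorem,
\[
\frac\pi2\E|S|\le\int_0^\infty F\Bigl(\frac{2u^2}{1+cu^2}\Bigr)\frac{du}{u^2}
=\int\sqrt{2/s-c}\;dF(s)\le\int w\,dF,
\]
where $w(s)=\sqrt{2/s}\,(1-cs/4)$. When $4\nmid M$, the last integral equals
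\begin{equation}\label{three}
\int_0^1w(s)\,\ell(1-s)^{\ell-1}ds+\int_0^{1/2}\bigl(w(s)-w(1-s)\bigr)\ell s^{\ell-1}ds+\eta\,w(1/2).
\end{equation}
When $4\mid M$, only the first term is present.

By the beta integral, the first term of \eqref{three} is
\[
\sqrt{2\pi}\,\frac{\Gamma(\ell+1)}{\Gamma(\ell+1/2)}\Bigl(1-\frac c{4(M+1)}\Bigr).
\]
We have $\Gamma(\ell+1)/\Gamma(\ell+1/2)\le\sqrt\ell\,e^{1/(8\ell)}$. Indeed, the logarithm of the quotient of the two sides tends to $0$ as $\ell\to\infty$. Replacing $\ell$ by $\ell+1$ increases it by $\frac12(v-\log(1+v))\ge0$, where $v=1/(4\ell(\ell+1))$.

For the second term, let $s\le1/2$. Then $\sqrt{1-s}\,(\sqrt s+\sqrt{1-s})\ge1$, so
\[
w(s)-w(1-s)=\frac{\sqrt2\,(1-2s)\bigl(1+\frac c4\sqrt{s(1-s)}\bigr)}{\sqrt{s(1-s)}\,(\sqrt s+\sqrt{1-s})}\le\sqrt2\Bigl(1+\frac c8\Bigr)\frac{1-2s}{\sqrt s}.
\]
Integrating shows that the second term is at most $2^{-\ell}(8+c)M/(2(M^2-1))$. For odd $M$, the third term equals $2^{-\ell}(8-c)/(e(M-2))$. Dividing by $\sqrt{\pi M}$ proves \eqref{rho}.
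\end{proof}

The bound \eqref{rho} is too weak for $M=3$ and $M=5$. For these values we compare with Gaussian variables directly.

\begin{lemma}\label{compare}
Let $a\in\mathbb R$ and $b,V\ge0$.
\begin{itemize}
\item[(a)] If $R$ has a real characteristic function with $\E e^{iuR}\ge h_\theta(u^2V)$ for all $u$, then $\E|a+R|\le\sqrt{a^2+2V/(\pi\theta)}$.
\item[(b)] Under \eqref{P}, every positive semidefinite quadratic form $Q$ on $\mathbb R^2$ satisfies $\E\sqrt{b+Q(Z)}\le\E\sqrt{b+Q(G)/\theta}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $s\ge0$, the triangle inequality in $\mathbb R^2$ gives
\begin{equation}\label{tri}
\sqrt{b+\theta s}\le\theta\sqrt{b+s/\theta}+(1-\theta)\sqrt b.
\end{equation}

(a) Let $W$ be a centered Gaussian variable, independent of $R$, with $\E|W|=|a|$. Since $R$ is symmetric, conditioning on the sign of $W$ gives $\E|a+R|\le\E|W+R|$. The hypothesis says that $\theta\,\E e^{iuR}+1-\theta\ge e^{-\theta Vu^2/2}$. Multiply by $\E e^{iuW}>0$ and apply \eqref{abs}:
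\[
\theta\,\E|W+R|+(1-\theta)|a|\le\sqrt{a^2+2\theta V/\pi}.
\]
Now use \eqref{tri}.

(b) For $v>0$, the function $e^{-vQ}$ is the characteristic function of a centered Gaussian vector. Average the inequality $\theta\varphi(\xi)+1-\theta\ge e^{-\theta|\xi|^2/2}$ over this vector $\xi$. The result is
\[
\theta\,\E e^{-vQ(Z)}+1-\theta\ge\E e^{-v\theta Q(G)}.
\]
Since $\sqrt x=(4\pi)^{-1/2}\int_0^\infty(1-e^{-vx})v^{-3/2}dv$, it follows that
\[
\theta\,\E\sqrt{b+Q(Z)}+(1-\theta)\sqrt b\le\E\sqrt{b+\theta Q(G)}.
\]
Use \eqref{tri} again.
\end{proof}

To apply this lemma, let $k=\lfloor M/2\rfloor$ and write
\begin{equation}\label{split}
S=a+R,\qquad R=\sum_{j=1}^k\ip{Z_{2j-1}}{v_j},\qquad v_j=Z_{2j-2}+Z_{2j},\qquad V=\sum_{j=1}^k|v_j|^2.
\end{equation}
Here $a=\ip{Z_{M-1}}{Z_0}$ for odd $M$, and $a=0$ for even $M$. The windows of even index determine $a$ and the $v_j$.

\begin{lemma}\label{small}
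If \eqref{P} holds and $\theta\ge95/96$, then $\E|S|<2\sqrt{M/\pi}$ for $M=3$ and $M=5$.
\end{lemma}
\begin{proof}
Condition on the windows of even index. By \eqref{phi} and \cref{compare}(a), $\E|S|\le\E\sqrt{a^2+2V/(\pi\theta)}$. Multiplying these windows by independent random signs preserves their law and leaves $a^2$ unchanged. By Jensen's inequality we may thus replace $V$ by $\sum_j(|Z_{2j-2}|^2+|Z_{2j}|^2)$.

The expression under the root now has the form $b+Q(\cdot)$ in each window separately. Applying \cref{compare}(b) to one window at a time gives
\[
\E|S|\le\frac1\theta\E\sqrt W,\qquad W=\ip{G_0}{G_k}^2+\frac2\pi\sum_{j=1}^k\bigl(|G_{j-1}|^2+|G_j|^2\bigr),
\]
with independent copies $G_j$ of $G$. The variables $E_\pm=|G_0\pm G_k|^2/4$ are independent standard exponentials. Put $T_0=E_++E_-$ and $U=|E_+-E_-|/T_0$. Then $U$ is uniform on $[0,1]$ and independent of $T_0$, and $\ip{G_0}{G_k}^2=U^2T_0^2$.

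For $M=3$, we have $W=U^2T_0^2+4T_0/\pi$. By Cauchy--Schwarz,
\[
(\E\sqrt W)^2\le\E\sqrt{T_0}\;\E\frac W{\sqrt{T_0}}=\frac{3\sqrt\pi}4\Bigl(\frac{5\sqrt\pi}8+\frac3{\sqrt\pi}\Bigr)<1.93^2.
\]
Hence $\E|S|<1.93\cdot96/95<1.951<2\sqrt{3/\pi}$.

For $M=5$, put $E_0=|G_1|^2/2$ and $T=T_0+E_0$, so that $W=U^2T_0^2+4(T_0+2E_0)/\pi$. The variable $T$ has the gamma law of shape $3$, and $T$, $T_0/T$, $U$ are independent. Therefore
\[
\E\sqrt T=\frac{15\sqrt\pi}{16},\qquad\E\frac{T_0^2}{\sqrt T}=\frac{105\sqrt\pi}{64},\qquad\E\frac{T_0+2E_0}{\sqrt T}=\frac{5\sqrt\pi}4.
\]
Apply Cauchy--Schwarz as before, conditionally on $U$. With $A=1575\pi/1024$ and $B=75/16$,
\[
\E\sqrt W\le\int_0^1\sqrt{Au^2+B}\,du=\frac{\sqrt{A+B}}2+\frac B{2\sqrt A}\operatorname{arsinh}\sqrt{\frac AB}<1.543+0.952.
\]
Hence $\E|S|<2.495\cdot96/95<2.522<2\sqrt{5/\pi}$.
\end{proof}

Without \eqref{P}, the leading eigenvalue may be complex. The last lemma expands it near $u=0$ using only the variance. Here the noise law, $L$ and $f$ are fixed, and implied constants may depend on them. Put
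\[
C=\ip Z{Z'},\qquad C'=\ip Z{Z''},\qquad d(x)=\cos x-1+x^2/2,\qquad\delta(u)=\E\,d(uC).
\]
The function $d$ is even and convex, and $d(x)\asymp\min(x^2,x^4)$. Consequently, as $u\downarrow0$, we have $\delta(u)=o(u^2)$ and $\delta(u)/u^4\to\E C^4/24\in(0,\infty]$. Also, for all $s,u>0$,
\begin{equation}\label{scale}
\min(s^2,s^4)\,\delta(u)\lesssim\delta(su)\lesssim(s^2+s^4)\,\delta(u).
\end{equation}

\begin{lemma}\label{expand}
For small $u>0$, $K_u$ has an eigenvalue $\lambda(u)=\exp(-u^2+\Delta+i\Theta)$, with $\Delta$ and $\Theta$ real, $\Delta=O(\delta)$ and $\Theta^2=O(u^2\delta)$. Moreover, as $u\downarrow0$:
\begin{itemize}
\item[(a)] If $\E C^4=\infty$, then $\Delta\gtrsim\delta$ and $\Theta^2=o(u^2\delta)$.
\item[(b)] If $\E C^4<\infty$, then $\Delta=k_4u^4/24+o(u^4)$ and $\Theta=-k_3u^3/6+o(u^3)$, where $k_3=\E C^3$ and $k_4=\E C^4+6\E|Z|^4-36$. If $q$ is odd, then $k_4>k_3^2/2$.
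\end{itemize}
\end{lemma}
\begin{proof}
The operator $K_0$ is the projection onto constants, and $\|K_u-K_0\|\le\sqrt2\,u$. So $K_u$ has a simple eigenvalue $\lambda=1+O(u)$, with an eigenfunction $1+g$ such that $\int g\,d\mu=0$. Put $a_1=\E e^{iuC}$ and $\psi(z)=\varphi(uz)-a_1$. Let $D$ be the compression of $K_u$ to functions of mean zero, so that $\|D\|=O(u)$. The kernel is symmetric, and the eigenvalue equation splits into
\[
\lambda=a_1+\int\psi g\,d\mu,\qquad(\lambda-D)g=\psi.
\]
Thus $\lambda=a_1+\int\psi^2d\mu+O(u\|\psi\|^2)$.

By compactness of the unit circle, $\E|\ip z{Z'}|\gtrsim|z|$. Jensen's inequality for $d$ then gives
\[
\|\psi\|^2\le\E|\varphi(uZ)-1|^2\le\E\min(2,u^2|Z|^2/2)^2\lesssim\E\,d(u|Z|)\lesssim\delta.
\]
Put $\beta=\E(\sin uC-uC)=o(u^2)$ and $\delta_2=\E\,d(u(C+C'))=O(\delta)$. We have $a_1=1-u^2+\delta+i\beta$ and $\int\psi^2d\mu=\E e^{iu(C+C')}-a_1^2$. Since $u^4=O(\delta)$, it follows that
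\[
\Re\lambda=1-u^2+\delta_2-\delta-u^4+o(\delta),\qquad\operatorname{Im}\lambda=\beta+O(\delta).
\]
Taking logarithms,
\begin{equation}\label{log}
\Delta=\delta_2-\delta-\tfrac32u^4+o(\delta),\qquad\Theta=\beta+O(\delta).
\end{equation}
Since $|\sin x-x|\lesssim|x|\sqrt{d(x)}$, Cauchy--Schwarz gives $\beta^2=O(u^2\delta)$. This proves the first assertion.

(a) Here $u^4=o(\delta)$. Splitting the expectation at $|C|=r$ gives
\[
|\beta|\lesssim r^3u^3+u\sqrt{\delta\,\E[C^2\mathbf 1_{|C|>r}]}.
\]
As $r$ is arbitrary, $\beta^2=o(u^2\delta)$. Next, Taylor's formula gives
\[
d(x+v)-d(x)-d'(x)v=\int_0^v(v-s)(1-\cos(x+s))\,ds\ge\frac{v^2}2-|e^{iv}-1-iv|.
\]
The right side is positive for $v\ne0$. It is asymptotic to $v^4/72$ at zero and to $v^2/2$ at infinity, so it is at least $c_0d(v)$ for some $c_0>0$. Take $x=uC$ and $v=uC'$, and use $\E[C'\mid Z,Z']=0$. This yields $\delta_2\ge(1+c_0)\delta$, so $\Delta\gtrsim\delta$ by \eqref{log}.

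(b) Here $\nu=\E|Z|^4$ is finite, and $\E(C+C')^4=2\E C^4+6\nu$. The two expansions follow from \eqref{log}.

Shifting the samples of a window cyclically shows that $\mu$ is invariant under rotation by $2\pi/q$. For odd $q$, the average of $\cos^4$ over $q$ equally spaced angles is $3/8$, and that of $\cos^3$ has modulus at most $1/4$. Hence
\[
\E C^4=\tfrac38\nu^2,\qquad|k_3|\le\tfrac14(\E|Z|^3)^2\le\tfrac12\nu.
\]
Expanding the fourth power gives $\nu=8+4(\E n(0)^4/\sigma^4-3)/L\ge16/3$. Therefore $k_4-k_3^2/2\ge\nu^2/4+6\nu-36>0$.
\end{proof}

\begin{proof}[Proof of \cref{main}]
\emph{Part (a).} Each term of $S$ has mean zero and second moment $2$. Since $M\ge3$, the product of two distinct terms contains some $Z_m$ exactly once, and so has mean zero. Thus $\E S=0$ and $\E S^2=2M$.

\medskip
\emph{Part (b).} The quantity $2\theta\theta'$ is at least $10/9$ for $L\ge4$, and at least $3/2$ for $L\ge8$. It is at least $1.9$ in cases (i) and (iv). The first term on the right of \eqref{rho} is at most $e^{-z/M}$, where
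\[
z=\frac{(c-1)M-1}{4(M+1)}
\]
increases with $M$. If $4\mid M$ and $z>0$, the proof is complete. This covers $M=4,8$ with $c=3/2$, and $M=16$ with $c=10/9$.

For $M\ge9$ and $1\le c\le2$, we have $\kappa<1$. Since $1-e^{-z/M}\ge z/(M+z)$, it suffices to show that
\[
2^{-M/2}\sqrt{M/\pi}<\frac z{1+z/M}.
\]
If $c=3/2$ and $M\ge9$, then $z\ge7/80$. The right side then exceeds $0.086$, and the left side is below $0.075$. If $c=10/9$ and $M\ge17$, then $z\ge1/81$. The right side then exceeds $0.012$, and the left side is below $0.007$. This proves cases (ii) and (iii), and also cases (i) and (iv) for $M=4$ and $M\ge8$.

With $c=1.9$, the right side of \eqref{rho} is less than $0.9719+0.0245<1$ for $M=6$. It is less than $0.9749+0.0221<1$ for $M=7$. Finally, $\theta\ge95/96$ in cases (i) and (iv), so \cref{small} covers $M=3,5$.

\medskip
\emph{Part (c).} Use \eqref{split} and condition on the windows of even index. We claim that
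\begin{equation}\label{cond}
\E|a+R|\le\sqrt{a^2+2\alpha V/(\pi\theta)}.
\end{equation}
For even $q$, this follows from \eqref{phi} and \cref{compare}(a).

For odd $q$, divide each window of odd index into $L/q$ blocks of $q$ consecutive samples. Within a block of window $2j-1$, the coefficients of the normalized samples in $R$ are $\sqrt{2/L}\,|v_j|$ times the numbers $\cos(\omega+2\pi l/q)$, $1\le l\le q$, in some order and for some $\omega$. These cosines sum to zero. The largest $r$ of them belong to consecutive angles, so their sum is at most $\sin(r\pi/q)/\sin(\pi/q)$. This bound is the $r$-th partial sum of the decreasing sequence
\[
b_l=\frac{\cos((2l-1)\pi/(2q))}{\cos(\pi/(2q))},\qquad1\le l\le q.
\]
The vector of cosines is therefore majorized by $(b_l)$, and so is a convex combination of permutations of $(b_l)$ \cite{MOA}. By convexity and exchangeability of the samples, replacing it by $(b_l)$ cannot decrease $\E|a+R|$.

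Make this replacement in every block, and call the resulting sum $R'$. We have $b_{q+1-l}=-b_l$, $|b_l|\le1$ and $\sum b_l^2=\alpha q/2$. Hence $R'$ has a nonnegative characteristic function and variance $\alpha V$, and each squared coefficient is at most $2\alpha V/L$. \Cref{product} and \cref{compare}(a) now give \eqref{cond}.

Remove the conditioning and apply Jensen's inequality. For even $M$, we have $a=0$ and $\E V=2M$. For odd $M$, we have $\E a^2=2$ and $\E V=2(M-1)$. In both cases
\[
(\E|S|)^2\le\frac{4M}\pi\Bigl(\frac\alpha\theta+\frac{\pi/2-1}M\Bigr),
\]
and $\pi/2-1<3/5$.

\medskip
\emph{Part (d).} Fix $\tau>0$ so small that the bounds of \cref{expand} hold on $(0,\tau]$, with $|\Delta|\le u^2/2$ and $3\tau^2\le1/4$. On this interval, \eqref{trace} gives
\begin{equation}\label{local}
|\lambda(u)|^M\le e^{-Mu^2/2},\qquad|\Phi_M(u)-\lambda(u)^M|\le(1-|\lambda(u)|^2)^{M/2}\le3u^2\,2^{2-M}.
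\end{equation}
In particular $\Phi_M(s/\sqrt M)\to e^{-s^2}$. Since $\E S^2/M=2$, uniform integrability gives $\E|S|/\sqrt M\to2/\sqrt\pi$. This is the stated limit.

For even $q$, part (b) allows $M_0=16$, so let $q$ be odd. By \eqref{abs}, we must show that for large $M$,
\begin{equation}\label{goal}
\int_0^\infty\bigl(\Re\Phi_M(u)-e^{-Mu^2}\bigr)\frac{du}{u^2}>0.
\end{equation}

\emph{The range $u\le\tau$.} Put $\varepsilon_M=M\delta(M^{-1/2})$, so that $M^{-1}\lesssim\varepsilon_M\to0$. For $u=s/\sqrt M\le\tau$, let
\[
H_M(s)=\Re\lambda(u)^M-e^{-s^2}=e^{-s^2}\bigl(e^{M\Delta}\cos(M\Theta)-1\bigr).
\]
By \cref{expand} and \eqref{scale},
\[
|H_M(s)|\le e^{-s^2/2}\bigl(M|\Delta|+M^2\Theta^2/2\bigr)\lesssim\varepsilon_M\,e^{-s^2/2}(s^2+s^6).
\]
For fixed $s$, we also have $H_M(s)=e^{-s^2}(M\Delta-M^2\Theta^2/2)+o(\varepsilon_M)$.

If $\E C^4=\infty$, then $\liminf H_M(s)/\varepsilon_M\gtrsim e^{-s^2}\min(s^2,s^4)$, and Fatou's lemma applies. If $\E C^4<\infty$, then $\varepsilon_M\asymp1/M$, and dominated convergence gives
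\[
M\int_0^{\tau\sqrt M}H_M(s)\frac{ds}{s^2}\longrightarrow\int_0^\infty e^{-s^2}\Bigl(\frac{k_4s^2}{24}-\frac{k_3^2s^4}{72}\Bigr)ds=\frac{\sqrt\pi}{96}\Bigl(k_4-\frac{k_3^2}2\Bigr)>0.
\]
In either case, by \eqref{local}, there is $\gamma>0$ such that $(0,\tau]$ contributes at least $\gamma M^{-1/2}$ to \eqref{goal} for large $M$.

\emph{The range $u>\tau$.} The Gaussian term is exponentially small here. It remains to prove that
\begin{equation}\label{tail}
\int_\tau^\infty\Re\Phi_M(u)\frac{du}{u^2}\ge-o(M^{-1/2}).
\end{equation}
The norm $\|K_u\|$ is continuous in $u$, and $|\Phi_M(u)|\le\|K_u\|^{M-2}$. If $\|K_u\|=1$, then $K_u$ has rank one, so its kernel factors on $(\operatorname{supp}\mu)^2$. The support contains $0$, because $\sum e_t=0$. The kernel is therefore identically $1$ there. Thus the set where $\|K_u\|=1$ is $\{u:e^{iuC}=1\text{ a.s.}\}$, a proper closed subgroup of $\mathbb R$. On compact sets disjoint from it, $\Phi_M$ is exponentially small.

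Suppose the subgroup is $u_0\mathbb Z$ with $u_0>0$. Then $\Re\Phi_M$ is even and has period $u_0$. By \eqref{local}, the limit $\Phi_M(s/\sqrt M)\to e^{-s^2}>0$, and dominated convergence, the negative part of $\Re\Phi_M$ has integral $o(M^{-1/2})$ over a period. Summing over periods gives \eqref{tail}.

Suppose the subgroup is $\{0\}$, and fix $T>\tau$. Let $p(u)=u^{-2}$ for $u\ge T$, and $p(u)=(3T-2u)/T^3$ for $0\le u\le T$. This function is convex, decreasing and integrable. By P\'olya's criterion its cosine transform is nonnegative, so $\int_0^\infty p\,\Re\Phi_M\,du\ge0$. For large $M$, \eqref{local} then gives
\[
\int_T^\infty\Re\Phi_M\frac{du}{u^2}\ge-\frac3{T^2}\int_0^T|\Phi_M|\,du\ge-\frac6{T^2\sqrt M}.
\]
The integral over $[\tau,T]$ is exponentially small. Since $T$ is arbitrary, \eqref{tail} follows.
\end{proof}

\subsection{Analysis of the Estimator on Periodic Signals}
For Gaussian noise, \cite[Theorem 3]{Magsino} bounds the bias of $|P_y|$ by $\sigma\sqrt\pi|X|+\sigma^2/\sqrt{2M}$. That bound does not tend to zero when $X\neq0$. The dependence on the signal can be removed.

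\begin{corr}
Under the assumptions of \cref{main}, every $L$-periodic signal satisfies
\[
0\le\E|P_y|-|X|^2\le\E|P_n|+\frac{2\sigma^2}M.
\]
In particular, whenever \eqref{sharp} holds, the bias is less than $\sigma^2/\sqrt{\pi M}+2\sigma^2/M$.
\end{corr}
\begin{proof}
Let $\bar N=M^{-1}\sum_mN_m$, so that $\E|\bar N|^2=\sigma^2/M$. Expanding the definition gives
\[
P_y=|X+\bar N|^2-|\bar N|^2+P_n.
\]
Hence $\E P_y=|X|^2$, and the negative parts satisfy $(P_y)_-\le(P_n)_-+|\bar N|^2$. Now use $\E|P_y|-\E P_y=2\E(P_y)_-$ and $2\E(P_n)_-=\E|P_n|$.
\end{proof}

\section{Comparison with Published Simulations}\label{numbers}
We ran no new simulations. The table compares the two bounds with the empirical values of $\E|P_n|$ reported in \cite{Magsino}, where $\sigma=1$, $L=100$ and $f=10$. Here $q=10$, so \eqref{P} holds. Part (b) of \cref{main} covers every Gaussian and Laplace entry, and the uniform entries with $M\ge10$.

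\begin{center}
\begin{tabular}{|c||c|c|c||c|c|}
\hline
$M$ & Gaussian & Laplace & Uniform & $1/\sqrt{\pi M}$ & $1/\sqrt{2M}$\\
\hline
3 & 0.2955 & 0.3051 & 0.2954 & 0.3257 & 0.4082\\
10 & 0.1723 & 0.1764 & 0.1671 & 0.1784 & 0.2236\\
25 & 0.1110 & 0.1105 & 0.1138 & 0.1128 & 0.1414\\
100 & 0.0558 & 0.0560 & 0.0566 & 0.0564 & 0.0707\\
\hline
\end{tabular}
\end{center}

The last two uniform entries exceed $1/\sqrt{\pi M}$ by less than their Monte Carlo standard errors, which are about $0.003$ and $0.001$ for the $1{,}000$ trials used.

\section{Discussion and Future Work}\label{discussion}
For every i.i.d.\ noise of finite variance, the noise floor of the CCP approaches $\sigma^2/\sqrt{\pi M}$, and it eventually does so from below. For power-of-two windows of at least $128$ samples, this value is an upper bound for all $M\ge3$, whatever the distribution.

Two gaps remain. Under \eqref{P}, part (b) leaves out finitely many pairs $(L,M)$ when the noise is not infinitely divisible. Without \eqref{P}, our threshold $M_0$ is not explicit and depends on the distribution, while the uniform bound in part (c) loses a factor $1+O(q^{-2}+L^{-1}+M^{-1})$. We know of no counterexample to \eqref{sharp} with $M\ge3$, and it would be interesting to decide whether these restrictions are needed.

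\begin{thebibliography}{99}
\bibitem{Bartlett} M.~S. Bartlett, Periodogram analysis and continuous spectra, Biometrika 37 (1950) 1--16.
\bibitem{Nelson} D.~Nelson, Special purpose correlation functions for improved signal detection and parameter estimation, Proc. IEEE ICASSP, 1993.
\bibitem{Magsino} M.~Magsino, Cross-correlation periodograms with decaying noise floor for power spectral density estimation, arXiv:2603.20624 (2026).
\bibitem{Anderson} R.~L. Anderson, Distribution of the serial correlation coefficient, Ann. Math. Statist. 13 (1942) 1--13.
\bibitem{HB} D.~Huppenkothen, M.~Bachetti, On the statistical properties of cospectra, arXiv:1709.09666 (2017).
\bibitem{Nathan} E.~J.~R. Nathan, A.~Ingram, D.~Huppenkothen, M.~Bachetti, J.~A. Garc\'ia, The statistical properties of the cross spectrum, arXiv:2603.02094 (2026).
\bibitem{Galatan} A.~Galatan, Sharp moment comparisons for Gaussian chaoses, arXiv:2612.29892 (2026).
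\bibitem{Yu} L.~Yu, A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem, arXiv:2608.29703 (2026).
\bibitem{FL} K.~Fernando, C.~Liverani, Edgeworth expansions for weakly dependent random variables, arXiv:1803.07667 (2018).
\bibitem{HP} L.~Herv\'e, F.~P\`ene, The Nagaev--Guivarc'h method via the Keller--Liverani theorem, arXiv:0901.4617 (2009).
\bibitem{Haagerup} U.~Haagerup, The best constants in the Khintchine inequality, Studia Math. 70 (1981) 231--283.
\bibitem{Feller} W.~Feller, An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{MOA} A.~W. Marshall, I.~Olkin, B.~C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.
\bibitem{Simon} B.~Simon, Trace Ideals and Their Applications, 2nd ed., American Mathematical Society, 2005.
\end{thebibliography}
\end{document}
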